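# Composing Safe Learning-Augmented Controllers in Water Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-Augmented Online Control (LAOC) lets a pump follow machine-learned advice while keeping its cumulative risk within a factor $1+\lambda$ of a trusted control prior, on every demand sequence. In a water network, however, one station's pumping is part of another station's demand. We ask whether a network of $(1+\lambda)$-safe stations is nearly as safe as the network of their priors. It is not, however small $\lambda>0$ is. For linear networks we determine the worst-case risk ratio exactly. It stays bounded away from 1 as $\lambda\to0$ whenever one station influences another, and it can be infinite for two tanks with optimal priors. For tanks in series it grows exponentially at a rate that we compute, and no stable prior, linear or not, prevents exponential amplification. We also find the order of growth in the horizon. Finally, we give a communication-free safe action set that does compose, with a deviation budget that is optimal up to a constant factor.

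## 1 Introduction

Water tanks rarely operate alone. Tall buildings lift water through several tanks in series, and neighboring buildings draw from a common main. Controllers are nevertheless usually installed and certified one station at a time.

Yang, Li, Li, Wierman and Ren [1] give a strong certificate for one station. Their algorithm LAOC simulates a control prior on the observed demand, and accepts machine learning (ML) advice only while the true risk can be kept below $1+\lambda$ times the simulated risk. This holds for arbitrary demand, so it remains true when other controllers generate the demand.

An operator who installs LAOC everywhere wants a different comparison: the upgraded network against the network in which every station runs its prior. The two comparisons differ because a station that disturbs its neighbor also raises that neighbor's simulated risk, and hence its allowance. We ask how much of the guarantee survives.

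**Contributions.** First, we give an exact formula for the worst-case network risk ratio of a linear network (Theorem 4.2). The formula shows that no coupled network has a ratio tending to 1 as $\lambda\to0$ (Corollary 4.3). Second, we show that the logarithm of LAOC's finite-horizon ratio is governed by the sum of the reciprocals of its reservation coefficients. The upper bound covers nonlinear networks and has a matching lower bound (Theorem 4.4). Third, we design a safe action set with network ratio $1+O(\lambda)$ at every horizon, and prove that its budget is of the best possible order (Theorems 4.6 and 4.7). Lastly, we compute the exact amplification per tank in a series (Theorem 5.1) and show that changing the priors cannot remove amplification (Theorem 5.2).

None of this contradicts [1], whose experiments have no coupling between buildings. In all our examples, every station meets its own constraint in every round.

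## 2 Related Work

**Learning-augmented control.** Any-round guarantees against a prior are developed for a single agent in [1, 2]. The closest networked result is that of Li, Yang, Wierman and Ren [3], who obtain a global $(1+\lambda)$ guarantee in decentralized online convex optimization. Their agents are coupled through costs, and they exchange both their actual actions and their experts' actions. Our stations are coupled through the dynamics and never observe the all-prior trajectory. To our knowledge, no network bound was known in this setting.

**Robust control.** Theorem 4.2 uses two classical ideas: the homotopy argument for integral quadratic constraints [4], and the time-sharing argument behind the lossless S-procedure [5, 6]. The new difficulty is that our uncertainty consists of policies that must be safe in every round of every instance. This class can shrink to a single policy as $\lambda\to0$ while its worst-case effect remains. Theorem 4.6 is a small-gain argument [7].

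**Counterfactual benchmarks.** The gap between our two comparisons resembles the gap between external regret and policy regret [8]. Inequality (6) below is a dynamic, weighted analogue of the smoothness conditions used to bound the price of anarchy [9].

**Amplification in chains.** The bullwhip effect [10] and string instability [11] are well studied, and amplification has recently been reported for AI agents in supply chains [12]. In our setting it occurs even when the priors do not amplify and each stage is within a factor $1+\lambda$ of its prior on every input.

## 3 Problem Formulation

### 3.1 Safe Online Control in a Network

Station $i\in[n]$ has a state $x_h^i$ and an action $u_h^i$ in rounds $h=0,1,\dots$. Writing $z_h^i=(x_h^i,u_h^i)$, the dynamics are

$$
x^i_{h+1}=f^i_h(x^i_h,u^i_h)-\omega^i_h,\qquad \omega^i_h=w^i_h+G^i(z_h). \tag{1}
$$

Here $w^i$ is the *external demand*, $G^i$ depends only on the other stations, and $\omega^i$ is the *metered demand*. A local policy maps $\omega^i_{0:h-1}$ to $u^i_h$. Prices, carbon intensities and random seeds are treated as fixed parts of the policy. Each station has a local control prior.

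We compare three trajectories with the same initial state:

- the **actual** trajectory $z$;
- the **virtual** trajectory $z^\dagger$, in which each prior is run on its station's metered demand, as in [1];
- the **baseline** trajectory $z^\circ$, in which all stations run their priors in (1) under the same external demand.

Station $i$ has risk $r_h^i$ in round $h$. Its cumulative risks through round $h$ on the three trajectories are $R_h^i$, $R_h^{\dagger i}$ and $R_h^{\circ i}$. Define the deviations and the *slack* by

$$
e=x-x^\dagger,\qquad d=z-z^\dagger,\qquad S^i_h=(1+\lambda)R_h^{\dagger i}-R^i_h,
$$

and let $s_h^i$ be the increment of $S^i$ in round $h$. Omitting $i$ means stacking vectors or summing scalars over stations.

**Safety constraint.** As in [1], a local policy is *$(1+\lambda)$-safe* if $S^i_h\ge0$ for all $h$ and all sequences $\omega^i$.

**Objective.** The *network ratio* $\Gamma_\lambda\in[1,\infty]$ is the least $\gamma$ such that $R_h\le\gamma R_h^\circ$ for all $(1+\lambda)$-safe local policies, all external demands and all $h$.

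### 3.2 Assumptions

**Assumption 3.1 (Stations).** Each $f_h^i$ is $\sigma_x$-Lipschitz in $x$ and $\sigma_u$-Lipschitz in $u$. Each $r_h^i$ is non-negative, convex and $\beta$-smooth on the whole space. Moreover, $\|f^i_h(x,u)-f^i_h(x,u')\|\ge\sigma_0\|u-u'\|$ for some $\sigma_0>0$.

Only the last condition is additional to [1]. It says that changing the pump command changes the flow.

**Assumption 3.2 (Network gain).** For all demands, actions and $h$,

$$
\sum_{t\le h}\|z_t^\dagger-z_t^\circ\|^2\le L^2\sum_{t<h}\|d_t\|^2 .
$$

This holds if $G$ is Lipschitz and the all-prior network has finite incremental $\ell_2$ gain. Indeed, $z^\dagger$ is that network's response to the external demand $w+G(z)-G(z^\dagger)$.

**Linear networks.** Our exact results concern the following case. The dynamics are $f^i=A_ix+B_iu$ with $B_i$ of full column rank, and $G(z)=G_xx+G_uu$. The risks are $r^i(z)=(z^i)^\top Q_iz^i$ with $Q_i\succ0$, and the priors are $u=-K_ix$. Actions and demands are unrestricted, and $x_0=0$. We assume that $A-BK$ and $F=A-BK-G_x+G_uK$ have spectral radius below 1. Both assumptions above then hold.

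Put $Ex=(x,-Kx)$, $b=x^\circ$, $\xi=x-x^\circ$ and $\nu=u+Kx$. Then

$$
e_{h+1}=(A-BK)e_h+B\nu_h,\qquad \xi_{h+1}=F\xi_h+(B-G_u)\nu_h, \tag{2}
$$

$$
z^\circ=Eb,\qquad z^\dagger=E(b+\xi-e),\qquad d=Ee+(0,\nu). \tag{3}
$$

Since $w_h=Fb_h-b_{h+1}$, choosing the external demand is the same as choosing any sequence $b$ with $b_0=0$.

### 3.3 LAOC in a Network

LAOC with horizon $H$ accepts the ML action if

$$
S^i_h\ge q_h\|e^i_{h+1}\|^2,\qquad q_h=C_1\Big(1+\frac1\lambda\Big)\frac\beta2\,p_h,\qquad p_h=\sum_{t=0}^{H-h-1}\varsigma^t, \tag{4}
$$

where $\varsigma=C_2\sigma_x^2$ and $C_1,C_2\ge1$. Otherwise it selects another action satisfying (4), which exists by [1, Proposition 4.2].

Let $\Gamma_{\lambda,H}$ be the worst value of $R_h/R_h^\circ$ when every station runs LAOC, over all advice, all external demands and all $h\le H$. Define

$$
\epsilon_h=\frac{\beta}{2q_h}\le\frac{\lambda}{1+\lambda},\qquad T=\sum_{h<H}\epsilon_h .
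$$

For bounded $C_1$ and $\lambda$, we have $T=\Theta(\lambda H)$ if $\varsigma<1$ is fixed, and $T=\Theta(\lambda\log H)$ if $1\le\varsigma\le1+O(1/H)$.

## 4 Composable Learning-Augmented Online Control (C-LAOC)

We first measure how local safety fails in a network, and then repair it. Proofs are in the appendix.

### 4.1 Challenges Due to Coupling

There is a good reason to expect that a small $\lambda$ is harmless. In a linear network, let $x^\top P_ix$ be the total risk of prior $i$ from state $x$ under zero metered demand. The prior is the linear-quadratic regulator (LQR) if it minimizes this risk.

**Proposition 4.1.** *In a linear network with $\lambda>0$, the choice $\nu_h^i=0$ always preserves the condition*

$$
S^i_h\ge(1+1/\lambda)\,(e^i_{h+1})^\top P_i\,e^i_{h+1}. \tag{5}
$$

*If the priors are LQR, every $(1+\lambda)$-safe policy satisfies (5). In that case the only $1$-safe policy is the prior, so $\Gamma_0=1$.*

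The *horizon-free filter* accepts advice when (5) holds and plays $\nu^i_h=0$ otherwise. By the proposition, it is $(1+\lambda)$-safe.

To compute $\Gamma_\lambda$ for $\lambda>0$, call a complex solution of (2)–(3) a *harmonic* if all its signals are proportional to $\zeta^h$ for some $|\zeta|=1$. Initial conditions are ignored, and the amplitudes of $b$ and $\nu$ are free. With $r^i(z)=(z^i)^*Q_iz^i$, a harmonic has constant risks and constant slack increments $s^i=(1+\lambda)r^i(z^\dagger)-r^i(z)$.

**Theorem 4.2 (Exact network ratio).** *For every linear network and every $\lambda>0$, $\Gamma_\lambda$ is the infimum of those $\gamma$ for which some $\tau_1,\dots,\tau_n\ge0$ satisfy*

$$
r(z)+\sum_i\tau_is^i\le\gamma\, r(z^\circ)\qquad\text{for every harmonic}, \tag{6}
$$

*where $\inf\emptyset=\infty$. Moreover, for each $\gamma<\Gamma_\lambda$, LAOC has $\Gamma_{\lambda,H}>\gamma$ once $T$ is large enough.*

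Thus $\Gamma_\lambda$ is the value of a convex program in $n+1$ scalar variables. The bad advice in the theorem is a fixed list of actions, so requiring a Lipschitz ML policy does not help.

Say that station $i$ *influences* station $j\ne i$ if the transfer function from $\nu^i$ to $\xi^j$ in (2) is not identically zero.

**Corollary 4.3 (Failure at every safety level).** *If some station of a linear network influences another, then $\inf_{\lambda>0}\Gamma_\lambda>1$.*

With LQR priors, $\Gamma_\lambda$ is therefore discontinuous at $\lambda=0$ in every coupled network. The reason is that a station earns slack whenever it beats its virtual prior. A positive $\lambda$ is needed only to finance the first deviation.

In the extreme case, the stations supply each other with demand on which they beat their priors. A *self-justifying cycle* is a periodic solution of (2)–(3) with $b=0$ and $\nu\not\equiv0$, in which each station with $\nu^i\not\equiv0$ has strictly less actual risk than virtual risk over a period. Such a cycle forces $\Gamma_\lambda=\infty$ for all $\lambda>0$. Indeed, summing (6) over its Fourier components gives a positive left side and a zero right side.

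The next theorem gives the speed of this failure.

**Theorem 4.4 (Growth with the horizon).** *Let $0<\lambda\le2$.*

*(a) Under Assumptions 3.1 and 3.2, $\Gamma_{\lambda,H}\le e^{C(\lambda+T)}$, where $C$ depends only on $L,\sigma_x,\sigma_0$.*

*(b) In a linear network with a self-justifying cycle, $\Gamma_{\lambda,H}\ge c\,e^{cT}$, where $c>0$ is independent of $\lambda,H,C_1,C_2$.*

*(c) If the network in (b) has LQR priors, both bounds also hold for the worst ratio through round $H$ over all $(1+\lambda)$-safe policies. In this case $T=\lambda H$, and the constants depend on the network.*

On such networks, reducing $\lambda$ only postpones the failure.

### 4.2 Algorithm Design

The slack measures a station's own risk, whereas its neighbors respond to its deviation $d$. We therefore budget the deviation directly. Put

$$
D_h^i=\frac\beta2\sum_{t\le h}\|d_t^i\|^2,\qquad \eta=\sqrt{1+\lambda}-1,
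$$

and, with $C_2>1$, define the set of admissible actions

$$
\mathcal V^i_h=\Big\{u^i_h:\ D^i_h+\frac\beta2\,p_h\|e^i_{h+1}\|^2\le\eta^2R_h^{\dagger i}\Big\}. \tag{7}
$$

The reservation term follows the design in [1].

**Algorithm 1 (C-LAOC at station $i$).** In each round $h\le H$:

1. Update the virtual state with the last metered demand, and query the prior.
2. Obtain the ML action.
3. Play a nearest point of $\mathcal V_h^i$ to the ML action, and update $D^i_h$.

**Proposition 4.5.** *Under Assumption 3.1, if all earlier actions satisfy (7), then $\mathcal V_h^i$ contains every admissible $u$ with*

$$
\|u-u_h^{\dagger i}\|^2\le\frac{(2/\beta)\,(\sqrt{1+\lambda}-1)^2\;r^i_h(z_h^{\dagger i})}{1+\frac{C_2}{C_2-1}\sigma_u^2p_h}. \tag{8}
$$

In particular, $\mathcal V^i_h$ is never empty. The average-loss analysis in [1, Appendix D] uses LAOC's safe set only through this same ball. That analysis, which compares a station with its ML policy on the same metered demand, therefore applies unchanged to C-LAOC.

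### 4.3 Performance Bounds

**Theorem 4.6 (Network safety).** *Under Assumptions 3.1 and 3.2, each C-LAOC station has $S_h^i\ge0$ for $h\le H$. If all stations run C-LAOC and $L\eta<1$, then for all advice, all demands and all $h\le H$,*

$$
R_h\le\frac{1+\lambda}{(1-L\eta)^2}\,R_h^\circ .
$$

The bound is independent of $H$ and depends on the network only through $L$. A target network ratio $1+\Lambda$ is met by

$$
\eta=\frac{\sqrt{1+\Lambda}-1}{1+L\sqrt{1+\Lambda}},
$$

which is $\Theta(\Lambda/L)$ for $\Lambda\le1\le L$. A station that knows only the gain of its network cannot use a budget of larger order.

**Theorem 4.7 (Necessity of the deviation budget).** *Let $L\ge1$ and $\Lambda>0$, and let station 1 satisfy Assumption 3.1. Suppose its policy guarantees $R_h\le(1+\Lambda)R_h^\circ$, for all $h$ and all demands, in every two-station network of gain $L$ whose second station follows its prior. Then on every metered demand sequence with $R^{\dagger1}_{h+1}/R^{\dagger1}_h\to1$,*

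$$
\limsup_{h\to\infty}\sqrt{D^1_h/R_h^{\dagger1}}\le(1+\sqrt2)\,\Lambda/L .
$$

## 5 Case Study

### 5.1 Setup

We study tanks with

$$
x_{h+1}=x_h+u_h-\omega_h,\qquad r(x,u)=\theta x^2+u^2 .
$$

This is the model of [1, Section 5], except that flows, as well as levels, are measured from a nominal operating point. Our linear examples are scale invariant. Over any finite horizon they can therefore be scaled to respect pump and tank limits around that point.

The LQR prior is $u=-kx$, where $k=P/(1+P)$ and $P>0$ solves $P^2=\theta(1+P)$.

### 5.2 Results

#### 5.2.1 Two tanks on a shared main

Suppose each pump reduces the other tank's inflow, so that $\omega^1=w^1+u^2/2$ and $\omega^2=w^2+u^1/2$. Take $\theta=8.1$, which gives $P=9$ and $k=0.9$. The baseline is stable, since $F$ has eigenvalues $0.55$ and $-0.35$.

With no external demand, both tanks can follow

$$
(x_h,u_h)=(-1)^h(-11,\,44),\qquad \omega_h=22(-1)^h,\qquad (x_h^\dagger,u_h^\dagger)=(-1)^h(20,\,-18).
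$$

The actual risk per round is $2916.1$ and the virtual risk is $3564$, so this cycle is self-justifying. Each tank records an 18% improvement over its prior, although the all-prior network would be at rest. Hence

$$
\Gamma_0=1,\qquad \Gamma_\lambda=\infty\quad\text{for every }\lambda>0 .
$$

By Theorem 4.4, LAOC with bounded $C_1$ and $C_2=1+O(1/H)$ has ratio $H^{\Theta(\lambda)}$ as $H\to\infty$. By continuity, a self-justifying cycle also exists if the tanks leak slightly. With a fixed $\varsigma<1$, the ratio is then $e^{\Theta(\lambda H)}$. In both cases C-LAOC has ratio $1+O(\lambda)$ for small $\lambda$.

#### 5.2.2 Tanks in series

Now let tank $i$ supply tank $i-1$, so that $\omega^1=w^1$ and $\omega^i=w^i+u^{i-1}$ for $i\ge2$. LQR priors do not amplify flows along this chain, because $|k/(\zeta-1+k)|\le1$ on the unit circle.

**Theorem 5.1 (Exact amplification rate).** *Consider $n$ tanks in series with LQR priors and $\lambda>0$. Put $\chi=(1+\lambda)(2+P)$. Then*

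$$
\lim_{n\to\infty}\Gamma_\lambda^{1/n}=g^2,\qquad g=\max_{0\le t\le4/\theta}\frac{1+\sqrt{(\chi-1)t}}{1+t}>1,
$$

*and $\Gamma_\lambda\ge g^{2n}/\big(n(2+P)\big)$ for every $n$. If $\theta\le4$, then*

$$
g=\frac{1+\sqrt{(1+\lambda)(2+P)}}{2}.
$$

One might have expected a factor $1+O(\lambda)$ per tank. For $\theta\le4$ the true factor exceeds $1.45$ for every $\lambda>0$. For $\theta=1/2$, it tends to $1+\sqrt3/2\approx1.87$ as $\lambda\to0$.

In contrast, the non-amplification of the priors gives $L\le n\sqrt{1+k^2}/k$. C-LAOC therefore keeps the ratio bounded when $\lambda$ is a small multiple of $1/n$.

For scalar systems, LQR already has the best competitive ratio against the clairvoyant optimum [13]. One could still hope that a prior designed for the chain would prevent amplification. Call a prior *stable* if bounded metered demand gives it a bounded trajectory. It may be nonlinear, time varying or adaptive.

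**Theorem 5.2 (No prior prevents amplification).** *For every $\theta>0$ there is $g_\theta>1$ with the following property. For any $n$ tanks in series, any stable priors and any $\lambda>0$, there are $(1+\lambda)$-safe policies and a bounded external demand such that, from some round on,*

$$
w_h^2=\dots=w_h^n=0,\qquad |w_h^1|\le1,\qquad u_h^i=(g_\theta)^i\,w_h^1\quad(i\in[n]),
$$

*and $|w_h^1|=1$ once in each period of a length depending only on $\theta$.*

## 6 Concluding Remarks

A worst-case risk guarantee against a simulated prior does not carry over to a network, even with optimal priors and an arbitrarily small tolerance. A budget on deviations does carry over, needs no communication, and is necessary up to a constant factor when only the network gain is known.

Our exact formula is limited to linear networks with static priors, and the constants in the exponents of Theorem 4.4 are not matched. Our lower bounds use worst-case advice, which is what a safety layer is meant to withstand. Whether independently trained models find self-justifying cycles in practice remains open.

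# Appendix

## A Preliminaries and Proof of Proposition 4.1

A non-negative $\beta$-smooth function satisfies $\|\nabla r\|^2\le2\beta r$. Hence $\sqrt{r(z+d)}\le\sqrt{r(z)}+\sqrt{\beta/2}\,\|d\|$. Minkowski's inequality and $a^2-b^2\le2a(a-b)$ now give, for one station or for the network,

$$
\Big|\sqrt{R_h}-\sqrt{R_h^\dagger}\Big|\le\sqrt{D_h},\qquad S_h\le\lambda R_h^\dagger+2\sqrt{R_h^\dagger D_h}. \tag{9}
$$

In the same way, Assumption 3.2 gives

$$
\sqrt{R_h^\dagger}\le\sqrt{R_h^\circ}+L\sqrt{D_{h-1}}. \tag{10}
$$

For a quadratic risk, expanding both sides shows that

$$
s_h=\lambda\, r(z_h^\dagger-d_h/\lambda)-(1+1/\lambda)\,r(d_h)\ge-(1+1/\lambda)\,r(d_h). \tag{11}
$$

In a linear network, $x^\dagger=x-e$, and $e$ is a stable linear filter of $\nu=u+Kx$. So there is a constant $C_0$ of the network with

$$
R_h^\dagger\le C_0R_h\quad\text{on every trajectory.} \tag{12}
$$

Our lower bounds specify a *script*, meaning a list of demands and actions, and offer the actions as advice. If every acceptance test holds along the script, then by induction on the round the network follows it.

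**Proof of Proposition 4.1.** Drop the index $i$. If $\nu_h=0$, then $d_h=Ee_h$ and $e_{h+1}=(A-BK)e_h$. Thus $r(d_h)=e_h^\top Pe_h-e_{h+1}^\top Pe_{h+1}$, and (11) shows that (5) is preserved.

Now let the prior be LQR and the policy be safe. The vector $e=e_{h+1}$ does not depend on $\omega_h$. Choose $\omega_h$ so that $x^\dagger_{h+1}=e/\lambda$, and let all later demands vanish. The prior's remaining risk is $e^\top Pe/\lambda^2$. By optimality of LQR, the policy's remaining risk is at least $(1+1/\lambda)^2e^\top Pe$. Safety in all later rounds gives

$$
S_h\ge\Big[(1+1/\lambda)^2-\frac{1+\lambda}{\lambda^2}\Big]e^\top Pe=(1+1/\lambda)\,e^\top Pe .
$$

In particular, $e^\top Pe\le\lambda R_h^\dagger$. A $1$-safe policy satisfies this for every $\lambda>0$, so $e\equiv0$. Since $B$ has full column rank, $u=u^\dagger$. ∎

## B Proof of Theorem 4.2

**Upper bound.** Let $(\gamma,\tau)$ satisfy (6), and fix safe policies. Write $\|\cdot\|_h$ for the $\ell_2$ norm over rounds $0,\dots,h$.

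Suppose first that $b,\nu\in\ell_2$. Then all signals are in $\ell_2$, and their Fourier transforms form a harmonic at almost every frequency. Parseval's identity and safety give

$$
R_\infty\le\gamma R_\infty^\circ-\sum_i\tau_iS^i_\infty\le\gamma R^\circ_\infty . \tag{13}
$$

We next show that $b\in\ell_2$ implies $\nu\in\ell_2$. Put $y=x^\dagger$. The histories $\omega^i_{0:h-1}$ and $y^i_{1:h}$ determine each other, so the policies define a causal map $\nu=\Delta(y)$. Safety gives $\|\Delta(y)\|_h\le C\|y\|_h$. For $t\in[0,1]$, the map $t\Delta$ produces the trajectory $z^\dagger+td$, so by convexity it also describes safe policies.

Let $\mathcal G$ be the stable, strictly causal map $\nu\mapsto\xi-e$. With policies $t\Delta$, the network equation is

$$
y=b+t\,\mathcal G\Delta(y).
$$

It has a unique solution by strict causality. Call $t$ *good* if $y\in\ell_2$ whenever $b\in\ell_2$. Clearly $t=0$ is good.

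For good $t$, (12) and (13) give $\|y\|\le C'\|b\|$ with $C'$ independent of $t$. By causality, $\|y\|_h\le C'\|b\|_h$ for every input $b$. A solution for $t'$ is a solution for $t$ with input $b+(t'-t)\mathcal G\Delta(y)$. It therefore satisfies

$$
\|y\|_h\le C'\|b\|_h+C'C\|\mathcal G\|\,|t'-t|\,\|y\|_h .
$$

So every $t'\in[0,1]$ within a fixed distance of a good value is good, and hence $t=1$ is good.

Finally, take any $b$ and $h$, and set $b$ to zero after round $h$. This changes nothing through round $h$, and (13) gives $R_h\le R_\infty\le\gamma R_\infty^\circ=\gamma R_h^\circ$.

**Lower bound.** Let $\gamma$ be smaller than the infimum in the theorem. Associate with each harmonic the vector

$$
V=\big(r(z)-\gamma r(z^\circ),\,s^1,\dots,s^n\big).
$$

Finite sums of these vectors form a convex cone. Suppose the cone misses the open positive orthant. Then some nonzero $(\tau_0,\tau)\ge0$ has non-positive inner product with every $V$. A harmonic with $\nu=0$ and all $b^i\ne0$ has all $s^i>0$, so $\tau_0>0$. Dividing by $\tau_0$ gives (6), a contradiction. Hence there are $m$ harmonics whose vectors have a strictly positive sum $\bar V$.

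Build a *block* of $\ell=2mN$ rounds as follows. For each of the $m$ harmonics, apply the real part of its input $(b,\nu)\zeta^t$ for $t=0,\dots,N-1$, and then the imaginary part.

The script has $\nu_0=\nu_1=0$ and a pulse $b_1$, which gives $S_1^i=\lambda r^i(Eb_1)$. By (2)–(3), the pulse does not affect later rounds. From round 2 on, repeat the block, multiplying its $j$th copy by $a_j$, where $0<a_1\le a_2\le\dots\le1$.

Because (2) is stable, $(e,\xi)=O(a_j)$ during block $j$ and in the round after it. On each segment of $N$ rounds, $(e,\xi)$ differs from its steady state by a geometrically decaying term of size $O(a_j)$. These constants are independent of $N$. Since $r(\operatorname{Re}z)+r(\operatorname{Im}z)=r(z)$, block $j$ changes $(R-\gamma R^\circ,S^1,\dots,S^n)$ by

$$
a_j^2\big(N\bar V+O(1)\big).
$$

Fix $N$ so that every coordinate is at least $a_j^2$. Within a block, the slack drops by at most a constant $C_N$. Thus $S_h^i\ge\lambda r^i(Eb_1)-C_N$ for all $h\ge1$.

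For the horizon-free filter, take $a_j=1$. The right side of (5) is bounded, so a large fixed pulse makes every test succeed. Then $R_h-\gamma R_h^\circ\to\infty$, and so $\Gamma_\lambda>\gamma$.

For LAOC, take $a_j^2=\epsilon_{h_j}$, where $h_j$ is the first round of block $j$, and use only complete blocks before round $H$. Since $q_h$ is non-increasing, the reservation during block $j$ is $O(q_{h_j}a_j^2)=O(1)$. A fixed pulse again makes every test succeed. Since $\epsilon_h\le1$ is non-decreasing, $\sum_ja_j^2\ge T/\ell-3$. After the last block, $R_h-\gamma R_h^\circ\ge T/\ell-O(1)$, which is positive for large $T$. ∎

## C Proof of Corollary 4.3

Let $i$ influence $j$, and consider harmonics with $\nu$ supported on station $i$. By (2)–(3), $E_i^\top Q_id^i=M(\zeta)\nu^i$, where

$$
M(\zeta)=E_i^\top Q_iE_i\,(\zeta I-A_i+B_iK_i)^{-1}B_i+\text{a constant matrix}.
$$

This rational function is not constant, since $E_i^\top Q_iE_i\succ0$ and $B_i\ne0$. We can therefore choose $|\zeta|=1$ and $\nu^i$ with both $M(\zeta)\nu^i\ne0$ and $\xi^j\ne0$.

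Set $b^i=-M(\zeta)\nu^i$. Keeping $b^i$ fixed, multiply $\nu$ by a small $t>0$. Then

$$
r^i(z)-r^i(z^\dagger)=-2t\|b^i\|^2+O(t^2)<0 .
$$

Every other station has $d=0$. So all slack increments are non-negative for every $\lambda>0$, whatever the other components of $b$ are.

Take $b^j=a\xi^j$. Then $r(z)-r(z^\circ)$ is affine in $a$ with slope $2r^j(E\xi)>0$, so it is positive for large $a$. This harmonic does not depend on $\lambda$, and (6) gives $\Gamma_\lambda\ge r(z)/r(z^\circ)>1$. ∎

## D Proof of Theorem 4.4

**(a)** Assumption 3.1 gives $\sigma_0\|u_t-u_t^\dagger\|\le\|e_{t+1}\|+\sigma_x\|e_t\|$, and $e_0=0$. Condition (4) gives $\frac\beta2\|e_{t+1}\|^2\le\epsilon_tS_t$. With $\kappa=1+(1+\sigma_x)^2/\sigma_0^2$, it follows that

$$
D_{h-1}\le\kappa\sum_{t<h}\epsilon_tS_t . \tag{14}
$$

Fix $h^*\le H$, and put $a^\circ=\sqrt{R^\circ_{h^*}}$. For $h\le h^*$, put $a_h=\sqrt{R_h^\dagger}$ and $I_h=\kappa\sum_{t<h}\epsilon_ta_t$. By (9), (14) and monotonicity, $D_{h-1}\le I_h\big(\lambda a_h+2\sqrt{D_{h-1}}\big)$. Solving this quadratic inequality gives $\sqrt{D_{h-1}}\le2I_h+\lambda a_h/2$.

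If $L\lambda\le1$, then (10) yields $a_h\le(1+L\lambda)a^\circ+4LI_h$. The discrete Grönwall inequality gives

$$
a_h\le(1+L\lambda)\,e^{4L\kappa T}a^\circ .
$$

If $L\lambda>1$, use $S_t\le3a_t^2$ in (14) instead. Then (10) gives $a_h^2\le2(a^\circ)^2+6L^2\kappa\sum_{t<h}\epsilon_ta_t^2$. Since $2\le e^{L\lambda}$, we obtain $a_h^2\le e^{L\lambda+6L^2\kappa T}(a^\circ)^2$.

In both cases the claim follows from $R_{h^*}\le(1+\lambda)a_{h^*}^2$.

**(b)** Denote the signals of the cycle by bars. Call station $i$ *active* if $\bar\nu^i\not\equiv0$. For some $\mu>0$, the sequence $\bar s_h^i=r^i(\bar z^\dagger_h)-r^i(\bar z_h)$ has mean at least $\mu$ at every active station. We will choose a small $\delta\in(0,1)$. Below, $C$ and $O(\cdot)$ are independent of $\delta,\lambda,H,C_1,C_2$.

*Step 1: slowly growing amplitudes.* If $\varsigma>1+\delta/2$ or $H\le2/\delta+5$, then $T\le2/\delta+5$, and the bound $\Gamma_{\lambda,H}\ge1$ suffices. Otherwise put $H'=H-\lceil2/\delta\rceil-1$. For $h\le H'$,

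$$
1\le\frac{\epsilon_{h+1}}{\epsilon_h}=\frac{p_h}{p_{h+1}}\le\max(1,\varsigma)+\frac1{H-h-1}\le1+\delta .
$$

Define

$$
\phi_0=\epsilon_0,\qquad\phi_{h+1}=\phi_h+\delta\epsilon_h(1+\phi_h),\qquad a_h=\phi_h\sqrt{\epsilon_h},\qquad m_h=\epsilon_h\phi_h(1+\phi_h).
$$

By induction $\phi_h\ge\epsilon_h$, and so $\phi_{h+1}\le(1+2\delta)\phi_h$. Hence $a_h$ and $m_h$ are non-decreasing, with successive ratios at most $1+C\delta$. Also $\phi_{h+1}^2-\phi_h^2\le4\delta m_h$. Writing $\Sigma_h=\sum_{t=2}^hm_t$, we have

$$
\phi_h^2\le\phi_2^2+4\delta\Sigma_h,\qquad \phi_2^2+m_2\le C\lambda^2 . \tag{15}
$$

*Step 2: the script.* Use $\nu_0=\nu_1=0$ and a pulse $b_1$. For $2\le h\le H'$, use

$$
\nu_h=a_h\bar\nu_h,\qquad b_h=\sqrt{\epsilon_h}\,\bar x_h^\dagger .
$$

Let $X=(e,\xi)$. The difference $X_h-a_h\bar X_h$ starts at $-a_2\bar X_2$ and obeys the stable recursion in (2), with forcing $-(a_{h+1}-a_h)\bar X_{h+1}$. Its norm is therefore at most $Ca_h(\delta+\rho^h)$ for a fixed $\rho<1$. By (3),

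$$
d_h=a_h\big(\bar d_h+O(\delta+\rho^h)\big),\qquad z^\dagger_h=(1+\phi_h)\sqrt{\epsilon_h}\,\big(\bar z_h^\dagger+O(\delta+\rho^h)\big).
$$

*Step 3: acceptance.* Inactive stations follow their priors and pass every test. At an active station, $s_h^i\ge-2(z_h^{\dagger i})^\top Q_id_h^i-r^i(d_h)$. Since $a_h^2\le m_h$, this gives

$$
s_h^i\ge m_h\big(\bar s_h^i-C\delta-C\rho^h\big).
$$

The sequence $\bar s^i$ minus its mean has bounded partial sums. Summation by parts therefore gives

$$
\sum_{t=2}^hm_t\bar s_t^i\ge\mu\Sigma_h-Cm_h\ge(\mu-C\delta)\Sigma_h-Cm_2 .
$$

For small $\delta$ we also have $\sum_tm_t\rho^t\le Cm_2$. Together with (15), these bounds give

$$
S_h^i\ge\lambda r^i(Eb_1)+(\mu-C\delta)\Sigma_h-C\lambda^2,\qquad q_h\|e^i_{h+1}\|^2\le C\phi_h^2\le C\lambda^2+C\delta\Sigma_h .
$$

Fix $\delta$ small, and take a sufficiently large pulse that is independent of $\lambda\le2$. Then (4) holds through round $H'$, and $S^i_{H'}\ge\mu\Sigma_{H'}/2$.

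*Step 4: the ratio.* The baseline risk satisfies $R^\circ_{H'}\le C(1+T)$. By (12) and (15),

$$
3C_0R_{H'}\ge S^i_{H'}\ge\frac{\mu}{8\delta}\big(\phi_{H'}^2-\phi_2^2\big).
$$

Finally, $1+\phi_{H'}\ge\prod_{h<H'}(1+\delta\epsilon_h)\ge e^{\delta T/2-2}$. For large $T$, the ratio is thus at least a constant times $e^{\delta T}/(1+T)$. Together with $\Gamma_{\lambda,H}\ge1$, this proves (b).

**(c)** Part (a) used LAOC only through the inequalities $S_t\ge0$ and $\frac\beta2\|e_{t+1}\|^2\le\epsilon_tS_t$. By Proposition 4.1, every safe policy satisfies them with $\epsilon_t=C\lambda$. For the lower bound, run the construction in (b) with the horizon-free filter and the constant sequence $\epsilon_h=\lambda/(1+\lambda)$. The right side of (5) is at most $C\|e_{h+1}\|^2/\epsilon_h$, which is all that Step 3 needs. ∎

## E Proofs of Proposition 4.5 and Theorems 4.6 and 4.7

**Proof of Proposition 4.5.** Drop the index $i$, and put $v=u-u_h^\dagger$. The Lipschitz conditions and Young's inequality give

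$$
\|e_{h+1}\|^2\le\varsigma\|e_h\|^2+\frac{C_2}{C_2-1}\sigma_u^2\|v\|^2 .
$$

Since $p_{h-1}=1+\varsigma p_h$ and $e_0=0$, the left side of (7) increases in round $h$ by at most

$$
\frac\beta2\Big(1+\frac{C_2}{C_2-1}\sigma_u^2p_h\Big)\|v\|^2 .
$$

Under (8), this is at most $\eta^2r_h(z_h^\dagger)$, which is the increase of the right side. ∎

**Proof of Theorem 4.6.** By (7), $D_h^i\le\eta^2R_h^{\dagger i}$. Then (9) gives $R_h^i\le(1+\eta)^2R_h^{\dagger i}=(1+\lambda)R_h^{\dagger i}$. Summing the deviation bounds over stations and using (10) gives $(1-L\eta)\sqrt{R_h^\dagger}\le\sqrt{R_h^\circ}$. Combining the two inequalities proves the theorem. ∎

**Proof of Theorem 4.7.** Let $\omega^1=w^1$ be the given sequence, so that $z^{\circ1}=z^{\dagger1}$. Attach a second station with

$$
x^2_{h+1}=u_h^2-w_h^2-Lz_h^1,
$$

with zero initial state, prior $u^2=0$ and risk $\frac\beta2\|z^2\|^2$. Then $x^{\dagger2}_{h+1}-x^{\circ2}_{h+1}=-Ld^1_h$, so the network has gain $L$.

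The deviation $d^1$ does not depend on $w^2$. We may therefore choose $w^2$ so that $x^{\circ2}_{h+1}=-Ld^1_h/\Lambda$. The second station follows its prior, so $x^2_{h+1}=-(1+1/\Lambda)Ld^1_h$. The network guarantee now reads

$$
(1+1/\Lambda)L^2D^1_{h-1}\le(1+\Lambda)R_h^{\dagger1}-R_h^1 .
$$

Let $\delta$ be the limit superior in the theorem. Since $R^{\dagger1}_{h+1}/R^{\dagger1}_h\to1$, this inequality shows that $\delta$ is finite. Bounding its right side by (9) then gives $L^2\delta^2/\Lambda\le\Lambda+2\delta$. Hence

$$
\delta\le\frac{\Lambda\big(1+\sqrt{1+L^2}\big)}{L^2}\le(1+\sqrt2)\frac{\Lambda}{L}.\qquad∎
$$

## F Proof of Theorem 5.1

For a harmonic, put $t=|\zeta-1|^2/\theta\in[0,4/\theta]$. The LQR gain satisfies $k^2=\theta(1-k)$ and $1/(1-k)=1+P$. Thus

$$
|\zeta-1+k|^2=k^2+(1-k)\theta t=k^2(1+t).
$$

Since $x^{\dagger i}=-\omega^i/(\zeta-1+k)$ and $(\zeta-1)x^i=u^i-\omega^i$, we obtain

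$$
(1+\lambda)\,r^i(z^\dagger)=\frac{\chi|\omega^i|^2}{1+t},\qquad t\,\theta|x^i|^2=|u^i-\omega^i|^2 . \tag{16}
$$

For $t>0$, the quadratic

$$
\psi_t(\rho)=\rho^2+\frac{(\rho-1)^2}t-\frac\chi{1+t}
$$

has larger root $g(t)=\big(1+\sqrt{(\chi-1)t}\big)/(1+t)$. This exceeds 1 for small $t>0$, so $g=g(t^*)>1$ for some $t^*\in(0,4/\theta]$. Substituting $\sqrt t=\tan\varphi$ gives

$$
g(t)=\tfrac12\big(1+\cos2\varphi+\sqrt{\chi-1}\,\sin2\varphi\big).
$$

The unrestricted maximum is $(1+\sqrt\chi)/2$, attained at some $t<1$. This gives the formula for $\theta\le4$.

**Lower bound.** At $t^*$, take $w=(1,0,\dots,0)$ and $u^i=g\,\omega^i$, so that $|u^n|=g^n$. By (16), $s^i=-|\omega^i|^2\psi_{t^*}(g)=0$ for all $i$. In the baseline, $|u^{\circ i}|\le1$, so $r(z^\circ)\le n(1+\theta/k^2)=n(2+P)$. Theorem 4.2 gives the stated bound.

**Upper bound.** Fix $\rho>g$. For any harmonic, let $X,U,\Omega,W$ be the norms of $\sqrt\theta\,x,u,\omega,w$ in the weighted norm $\|a\|_\rho^2=\sum_i\rho^{-2i}|a^i|^2$. The series structure and (16) give

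$$
\Omega\le U/\rho+W,\qquad \sqrt t\,X\ge U-\Omega, \tag{17}
$$

and

$$
\Psi:=X^2+U^2-\frac{\chi\,\Omega^2}{1+t}=-\sum_i\rho^{-2i}s^i .
$$

Consider all non-negative tuples $(t,X,U,\Omega,W)$ satisfying (17), $t\le4/\theta$ and $X^2+U^2+W^2=1$. They form a compact set that does not depend on $n$. On its subset $W=0$, the function $\Psi$ is positive:

- If $U=0$, then $\Omega=0$ and $\Psi=1$.
- If $U>0$, then (17) forces $t>0$ and $\Psi\ge(U/\rho)^2\psi_t(\rho)>0$.

By compactness and homogeneity, there is a constant $C_\rho$, independent of $n$, with

$$
X^2+U^2\le C_\rho\big(\Psi+C_\rho W^2\big).
$$

Now $r(z)\le\rho^{2n}(X^2+U^2)$. Also $W^2\le C\,r(z^\circ)$, because $w^i=u^{\circ i}-u^{\circ,i-1}-(\zeta-1)x^{\circ i}$, with $u^{\circ0}=0$. Hence (6) holds with $\tau_i=C_\rho\rho^{2(n-i)}$ and $\gamma=CC_\rho^2\rho^{2n}$. Let $n\to\infty$ and then $\rho\downarrow g$. ∎

## G Proof of Theorem 5.2

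*Step 1: a demand pattern that is hard for every prior.* Choose $\alpha_0,\dots,\alpha_\ell\in[-1,1]$ with

$$
\alpha_0=1,\qquad\alpha_\ell=0,\qquad\sum_t\alpha_t=0,\qquad\sum_{t=1}^\ell(\alpha_t-\alpha_{t-1})^2\le\theta/2 .
$$

For example, ramp linearly from $1$ to $-a$ and then to $0$, each over $m\ge\max(2,10/\theta)$ rounds. By continuity, some $a\in(0,1)$ makes the sum zero. Put $V=\sum_t\alpha_t^2$.

Consider any trajectory under the demand $\omega_t=\sigma\alpha_t$, where $\sigma=\pm1$. We have

$$
u_t^2\ge2\omega_tu_t-\omega_t^2=\omega_t^2+2\omega_t(x_{t+1}-x_t).
$$

Sum over $t=1,\dots,\ell$, sum by parts, and use $x_1=x_0+u_0-\sigma$. This gives

$$
\begin{aligned}
\sum_{t=1}^\ell(\theta x_t^2+u_t^2)&\ge V-1-2\sigma x_1+\sum_{t=1}^\ell\big[\theta x_t^2+2(\omega_{t-1}-\omega_t)x_t\big]\\
&\ge V+\tfrac12-2\sigma(x_0+u_0).
\end{aligned} \tag{18}
$$

*Step 2: an amplifying trajectory that is no more risky.* Starting from $x_0=0$, play $u_t=g\,\omega_t$. The level returns to zero after the pattern. The total risk is

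$$
g^2V+\theta(g-1)^2\sum_{t=0}^{\ell}\Big(\sum_{t'<t}\alpha_{t'}\Big)^2 .
$$

Choose $g=g_\theta>1$ so that this is at most $V+\frac12$.

*Step 3: choosing the signs.* Divide time into blocks of $\ell+1$ rounds. In block $j$, give tank $i$ the metered demand $c_i\sigma_j\alpha_t$, where $c_i=(g_\theta)^{i-1}$ and the $\sigma_j$ are independent uniform signs.

Let $Y_j^i$ be $x^{\dagger i}+u^{\dagger i}$ in the first round of block $j$. It depends only on earlier signs. Because the priors are stable, it is bounded in $j$ for each sign sequence. Truncating at each integer level and applying the strong law for bounded martingale differences gives, almost surely,

$$
M_J^i:=\sum_{j\le J}\sigma_jY_j^i=o(J)\qquad\text{for every }i .
$$

Fix such a sign sequence. By (18) and scaling, the virtual risk of tank $i$ in block $j$ is at least

$$
c_i^2\big(V+\tfrac12\big)-2c_i\sigma_jY_j^i . \tag{19}
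$$

*Step 4: safe policies.* Each tank accepts its scripted action if $S_h\ge(1+1/\lambda)(1+\theta)e_{h+1}^2$, and otherwise plays $u_h^\dagger-e_h$. The latter action has $r(d_h)=(1+\theta)e_h^2$ and $e_{h+1}=0$. By (11) it preserves the condition, so these policies are $(1+\lambda)$-safe on every input.

The script follows the priors until the last round of block $J_0$. The metered demand in that round is zero, and each tank plays $u=-x$ to reset its level. Afterwards each tank follows the amplifying trajectory.

Set $w^1=\omega^1$ and $w^i=\omega^i-u^{i-1}$ for $i\ge2$, using the scripted actions. These external demands are bounded and produce the intended metered demands. After block $J_0$, they vanish for $i\ge2$.

It remains to check acceptance. Before the switch, $e=0$ and every test succeeds. All scripted and virtual signals are bounded uniformly in $J_0$, and so is the reservation. From the switch onward, in any block $J\ge J_0$, Step 2 and (19) give

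$$
R_h^{\dagger i}-R_h^i\ge-C-4c_i\max_{j\le J}|M_j^i|,\qquad R_h^{\dagger i}\ge J-o(J).
$$

Hence $S_h^i\ge\lambda J-o(J)$, where the $o(J)$ term does not depend on $J_0$. For $J_0$ large enough, every test succeeds, and the network follows the script forever. ∎
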